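\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{A Short Proof for the Known Capacity Regimes of Symmetric, Single-Receiver Gaussian C-RAN Downlinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source reaches one receiver through $M\ge2$ relays that share a scalar Gaussian multiple access channel with equal gains. Each relay has power $P$ and a fronthaul link of capacity $C$. Saeedi Bidokhti, Kramer and Shamai showed that a lower and an upper bound on the capacity coincide if $C\le C_C$ or $C_L\le C\le C_U$, for explicit thresholds that depend on $M$ and $P$. A short proof of both bounds and of their coincidence is given. The lower bound follows from a first-moment count of decodable codeword tuples, with no binning or covering lemma. The upper bound is computed on whole blocks from one scalar, the received power. One further lemma shows that the lower bound is the capacity for every $C\le C_U$.
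\end{abstract}

\section{Introduction}

In the downlink of a cloud radio access network (C-RAN), a central processor feeds several relays over links of finite capacity. With one receiver, this is a diamond network whose second hop is a multiple access channel (MAC). Correlated relay signals add coherently at the receiver, but correlation uses up link capacity. For two relays, this trade-off was studied in \cite{TK,KLC,SK14,SK16}. For any number of relays, Saeedi Bidokhti, Kramer and Shamai \cite[Theorem~5]{SKS} found the capacity of the symmetric Gaussian network in two ranges of $C$. A journal version of their paper is \cite{SKSj}; theorem numbers here refer to \cite{SKS}. Later work treats conferencing relays \cite{DSS} and two relays that assist a multi-antenna station \cite{PH}.

We reprove the theorem of \cite{SKS}, including the two bounds that it compares. The proof is shorter in both directions.
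\begin{itemize}
\item The lower bound in \cite{SKS} uses Marton's coding. It needs the multivariate covering lemma, an argument that the encoder's selection leaves the other codewords almost independent, and a reduction of rate constraints indexed by all subsets of relays. We fix the decoder first and take as messages the tuples that it decodes well. Only the \emph{expected} number of these tuples is needed, and all three steps disappear.
\item The upper bound in \cite{SKS} passes through a single-letter bound with two auxiliary variables, a symmetrization of the input distribution, and conditional forms of the entropy power and maximum entropy inequalities. We stay with blocks and sum the errors of $M$ linear estimates with a common coefficient. This sum is controlled by the received power alone, so the unconditional inequalities suffice. The single-letter bound \cite[Theorem~2]{SKS} is neither used nor reproved.
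\end{itemize}

Several ingredients are inherited. Indexing messages by the jointly typical pairs of two independent codebooks appears in \cite{SK14}, which builds on \cite{TK}. Successive decoding, time sharing and change of measure are standard; see \cite{LCV} for the last of these in Marton's coding. The noisy copy of the output in the converse, together with the entropy power inequality, is Ozarow's device \cite{Oz}, extended to many descriptions in \cite{VKG}. Kang, Liu and Chong \cite{KLC} applied it to blocks for two relays. The noise variance in our final step is the one chosen in \cite{SKS}.

Section~\ref{sec:prel} fixes the model. Sections~\ref{sec:low} and~\ref{sec:up} prove the bounds, and Section~\ref{sec:gauss} shows that they meet. The Appendix is not needed for that result. It determines the capacity for all $C\le C_U$, which for $M\ge3$ includes values that \cite{SKS} leaves open.

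\section{Preliminaries and Problem Setup}
\label{sec:prel}

\subsection{Notation}
Logarithms are natural, and bold letters are blocks of length $n$. We write $\M=\{1,\dots,M\}$, $X_\M=(X_1,\dots,X_M)$ and $X_{<m}=(X_1,\dots,X_{m-1})$. The letter $p$ stands for a mass function or density, and for its $n$-fold product when the arguments are blocks. The total correlation is
\[
I(X_\M)=\E\log\frac{p(X_\M)}{\prod_m p(X_m)}=\sum_m I(X_m;X_{<m}).
\]
The block $\bZ_N$ has i.i.d.\ $\mathcal N(0,N)$ entries and is independent of all other variables.

\subsection{Model}
Fix $M\ge2$, $P>0$ and $C\ge0$. A uniform message of rate $R$ is encoded into discrete descriptions $V_1,\dots,V_M$ with $H(V_m)\le nC$. Relay $m$ sends a function $\bX_m\in\mathbb R^n$ of $V_m$, subject to $\E\|\bX_m\|^2\le nP$. The receiver observes
\[
\bY=\bS+\bZ,\qquad \bS=\bX_1+\dots+\bX_M,
\]
where $\bZ$ is standard Gaussian and independent of the message and the inputs. A rate is achievable if the error probability can be made to vanish as $n\to\infty$. The capacity $C^{(M)}$ is the supremum of the achievable rates.

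Section~\ref{sec:low} also covers \emph{finite symmetric MACs}. These are memoryless MACs with finite alphabets, no power constraint, and a transition law that is invariant under permutations of the inputs.

\subsection{Standard Facts}
Besides Fano's inequality, we use three textbook facts.

\emph{(F1) Point-to-point random coding \cite{Sh}.} Let $(\bA,\bB)$ consist of $n$ independent copies of a finite-valued or nondegenerate Gaussian pair $(A,B)$, and let $0<\theta<1$. Place $\bA$ in a list of $\lfloor e^{n\theta I(A;B)}\rfloor$ words whose other entries are i.i.d.\ copies of $\bA$, independent of $(\bA,\bB)$. With probability tending to one, $\bA$ is the only entry that maximizes $p(\bB|\cdot)$.

This is trivial if $I(A;B)=0$. Otherwise take $\theta I(A;B)<\gamma<I(A;B)$. The ratio $p(\bB|\cdot)/p(\bB)$ exceeds $e^{n\gamma}$ at $\bA$ with probability tending to one. At any other entry it has mean one, and so exceeds $e^{n\gamma}$ with probability at most $e^{-n\gamma}$.

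The other two facts hold for $\bA\in\mathbb R^n$ with finite second moment and finite differential entropy \cite{CT}.

\emph{(F2) Maximum entropy.} $h(\bA)\le\frac n2\log\bigl(2\pi e\,\E\|\bA\|^2/n\bigr)$.

\emph{(F3) Entropy power inequality.} $h(\bA+\bZ_N)\ge\frac n2\log\bigl(e^{2h(\bA)/n}+2\pi eN\bigr)$.

\section{A Lower Bound}
\label{sec:low}

Fix an input distribution $p(x_\M)$ and $\epsilon>0$. For the Gaussian MAC, take it to be centered, nondegenerate Gaussian, with all variances below $P$. Put $I_m=I(X_m;Y,X_{<m})$. The chain rule gives
\begin{equation}
\sum_m I_m=I(X_\M)+I(X_\M;Y).
\label{eq:chain}
\end{equation}
Choose $\theta\in(0,1)$ with $\theta\sum_m I_m\le MC$, and let $K_m=\lfloor e^{n\theta I_m}\rfloor$.

\subsubsection{Codebook construction}
List $m$ consists of words $\bx_m(1),\dots,\bx_m(K_m)$ with letters drawn from $p(x_m)$. All letters in all lists are independent. An index tuple $k=(k_1,\dots,k_M)$ selects one word from each list.

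\subsubsection{Decoding}
For $m=1,\dots,M$ in turn, the receiver picks the entry of list $m$ that maximizes $p(\by,\hat\bx_{<m}|\cdot)$, where $\hat\bx_{<m}$ are the words already picked. A tie is an error.

\subsubsection{Encoding}
Given the lists, call $k$ \emph{usable} if sending its words makes the receiver return $k$ with probability at least $1-\epsilon$. In the Gaussian case, we also require each of these words to have squared norm at most $nP$. The messages of a block are the usable tuples.

\subsubsection{Relay mapping}
The code runs for $M$ blocks, each with its own message. The lists are assigned to the relays by a different cyclic shift in each block. The relay holding list $m$ receives $k_m$ and sends $\bx_m(k_m)$. By symmetry of the MAC, the shift does not affect the output distribution. Each relay holds each list once, so its link carries at most $\sum_m\log K_m\le nMC$ nats in $nM$ channel uses, as allowed. The error probability is at most $M\epsilon$.

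\begin{theorem}
\label{thm:low}
The bound
\begin{equation}
C^{(M)}\ge\min\{MC-I(X_\M),\ I(X_\M;Y)\}
\label{eq:low}
\end{equation}
holds for every input distribution of a finite symmetric MAC. For the Gaussian MAC, it holds for every centered, nondegenerate Gaussian input with variances at most $P$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:low} contains \cite[Theorems~1 and~3]{SKS}.
\end{remark}

\begin{proof}
We count usable tuples. Let $\PP$ be the law of the lists, and fix $k$. Define $\PP_k$ in the same way, except that the $M$ words selected by $k$ are drawn jointly from $p(\bx_\M)$. Then
\[
L_k:=\frac{d\PP_k}{d\PP}=\frac{p(\bx_1(k_1),\dots,\bx_M(k_M))}{\prod_m p(\bx_m(k_m))}.
\]
Suppose the lists have law $\PP_k$ and the words of $k$ are sent. When stage $m$ of the decoder is supplied with the true earlier words, it is exactly the experiment in (F1), with $A=X_m$ and $B=(Y,X_{<m})$. A union bound over the first incorrect stage shows that the error probability, averaged over the lists, tends to zero.

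Let $\mathcal E_k$ be the event that $k$ is usable and $L_k\le e^{n(I(X_\M)+\epsilon)}$. Apply Markov's inequality to the error probability given the lists, and the law of large numbers to $\log L_k$ and the squared norms. This gives $\PP_k(\mathcal E_k)\ge1/2$ for large $n$, and this probability does not depend on $k$. Hence
\[
\tfrac12\le\PP_k(\mathcal E_k)=\E_{\PP}\bigl[L_k\mathbf 1_{\mathcal E_k}\bigr]\le e^{n(I(X_\M)+\epsilon)}\,\PP(k\text{ is usable}).
\]
Summing over $k$, the expected number of usable tuples under $\PP$ is at least $\frac12K_1\cdots K_M\,e^{-n(I(X_\M)+\epsilon)}$. Some choice of lists has at least this many, and the resulting rate is at least
\[
\theta\sum_m I_m-I(X_\M)-\epsilon-o(1).
\]
Now $\epsilon$ is arbitrary, and $\theta\sum_m I_m$ can approach $\min\{MC,\sum_m I_m\}$. Thus \eqref{eq:chain} yields \eqref{eq:low}. Variances equal to $P$ are reached by scaling the inputs and using continuity.
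\end{proof}

\section{An Upper Bound}
\label{sec:up}

From here on the MAC is Gaussian. For $N\ge0$ and $0\le b\le M$, define
\begin{equation}
\Delta_N(R,b)=\frac12\log\frac{(e^{2R}+N)^{M-1}(1+N)}{\bigl(1+N+Pb(M-b)\bigr)^M}.
\label{eq:Delta}
\end{equation}

\begin{theorem}
\label{thm:up}
If $R$ is achievable in the symmetric Gaussian network, then there is $b\in[1,M]$ such that
\begin{align}
e^{2R}&\le1+MPb,\label{eq:up1}\\
R+\Delta_N(R,b)&\le MC\qquad\text{for all }N\ge0.\label{eq:up2}
\end{align}
\end{theorem}

\begin{remark}
With $b=1+(M-1)\rho$, this is precisely \cite[Theorem~4]{SKS}.
\end{remark}

\begin{proof}
Given a code, define $r$ and $b$ by
\[
nr=I(\bX_\M;\bY)=h(\bY)-h(\bZ),\qquad \E\|\bS\|^2=nMPb.
\]
The power constraints give $0\le b\le M$, and (F2) gives $e^{2r}\le1+MPb$.

Let $\bU=\bY+\bZ_N$. Since $H(\bX_m)\le nC$ and $H(\bX_\M)\ge nr$, we have
\[
nMC-\sum_m I(\bX_m;\bU)\ge\sum_m H(\bX_m|\bU)\ge H(\bX_\M|\bU)\ge nr-I(\bX_\M;\bU).
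\]
In terms of differential entropies, this reads
\begin{equation}
nMC\ge nr+(M-1)h(\bU)+h(\bU|\bX_\M)-\sum_m h(\bU|\bX_m).
\label{eq:basic}
\end{equation}
The first two entropies satisfy
\begin{equation}
h(\bU)\ge\frac n2\log\bigl(2\pi e(e^{2r}+N)\bigr),\qquad
h(\bU|\bX_\M)\ge\frac n2\log\bigl(2\pi e(1+N)\bigr).
\label{eq:two}
\end{equation}
The first inequality is (F3), and the second holds with equality.

For the remaining terms, estimate $\bU$ by $b\bX_m$. After summing over $m$, the cross terms involve only $\bS$:
\begin{align}
\frac1{nM}\sum_m\E\|\bU-b\bX_m\|^2
&\le\frac1n\E\|\bU\|^2-\frac{2b}{nM}\E\langle\bU,\bS\rangle+Pb^2\nonumber\\
&\le1+N+Pb(M-b).
\label{eq:square}
\end{align}
Here we used $\E\|\bU\|^2=n(1+N+MPb)$ and $\E\langle\bU,\bS\rangle=nMPb$. Because $h(\bU|\bX_m)\le h(\bU-b\bX_m)$, (F2) and the concavity of the logarithm give
\begin{equation}
\sum_m h(\bU|\bX_m)\le\frac{nM}2\log\bigl(2\pi e(1+N+Pb(M-b))\bigr).
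\label{eq:third}
\end{equation}
Inserting \eqref{eq:two} and \eqref{eq:third} in \eqref{eq:basic} yields $r+\Delta_N(r,b)\le MC$.

Thus $(r,b)$ satisfies \eqref{eq:up1}--\eqref{eq:up2}. If $b<1$, replacing $b$ by $1$ only weakens both inequalities. Along a sequence of codes achieving $R$, Fano's inequality gives $\liminf r\ge R$. Both left-hand sides increase with the rate, so the claim follows by continuity along a subsequence on which $b$ converges.
\end{proof}

\section{The Symmetric Gaussian C-RAN}
\label{sec:gauss}

In Theorem~\ref{thm:low}, take inputs with variance $P$ and common correlation coefficient $\rho\in[0,1)$, and write $a=1+(M-1)\rho$. The covariance matrix has the eigenvalue $Pa$ once and $P(1-\rho)$ with multiplicity $M-1$. Hence $I(X_\M;Y)$ and $I(X_\M)$ equal, respectively,
\[
f(\rho)=\frac12\log(1+MPa),\qquad t(\rho)=\frac12\log\frac1{a(1-\rho)^{M-1}}.
\]
Let $R^{(\ell)}=\max_\rho\min\{MC-t(\rho),f(\rho)\}$. Let $R^{(u)}$ be the supremum of the rates that satisfy \eqref{eq:up1}--\eqref{eq:up2} for some $b\in[1,M]$. These are the two bounds compared in \cite{SKS}, and we have proved
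\begin{equation}
R^{(\ell)}\le C^{(M)}\le R^{(u)}.
\label{eq:sandwich}
\end{equation}

The function $f$ is strictly increasing. The function $t$ increases from $0$ to $\infty$, since $t'(\rho)=M(M-1)\rho/(2a(1-\rho))$. Therefore
\[
c(\rho)=\frac{f(\rho)+t(\rho)}M=\frac1{2M}\log\frac{1+MPa}{a(1-\rho)^{M-1}}
\]
is strictly increasing and unbounded. The thresholds of \cite{SKS} are
\[
C_C=c(0),\qquad C_L=c\Bigl(\frac{M-2}{2(M-1)}\Bigr),\qquad C_U=c(\rho^{(2)}),
\]
where
\[
\rho^{(2)}=\frac{M-2-\frac1P+\sqrt{(M-2-\frac1P)^2+4(M-1)}}{2(M-1)}\in(0,1)
\]
is the positive root of the quadratic equation $Pa(1-\rho)=\rho$.

If $C\le C_C$, then $R^{(\ell)}=MC$. If $C>C_C$, the maximizer is the unique $\rho\in(0,1)$ with $c(\rho)=C$. For this $\rho$,
\begin{gather}
R^{(\ell)}=f(\rho)=MC-t(\rho),\label{eq:opt}\\
C\ge C_L\iff a\ge M/2,\qquad\quad C\le C_U\iff Pa(1-\rho)/\rho\ge1.\label{eq:thr}
\end{gather}

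\begin{theorem}[{\cite[Theorem~5]{SKS}}]
\label{thm:main}
In the symmetric Gaussian network, $R^{(\ell)}=C^{(M)}=R^{(u)}$ whenever $C\le C_C$ or $C_L\le C\le C_U$.
\end{theorem}

\begin{proof}
Let $(R,b)$ satisfy \eqref{eq:up1}--\eqref{eq:up2}. By \eqref{eq:sandwich}, it suffices to show that $R\le R^{(\ell)}$. Letting $N\to\infty$ in \eqref{eq:up2} gives $R\le MC$, which settles the case $C\le C_C$.

Otherwise take $\rho$ as in \eqref{eq:opt}, and suppose that $R>f(\rho)$. By \eqref{eq:up1} and \eqref{eq:thr}, we have $b>a\ge M/2$, so $b(M-b)\le a(M-a)$. Hence $\Delta_N(R,b)\ge\Delta_N(f(\rho),a)$ for every $N\ge0$.

Choose $1+N=Pa(1-\rho)/\rho$, which \eqref{eq:thr} permits. With $A=Pa^2/\rho$, the three factors in \eqref{eq:Delta} are
\[
e^{2f(\rho)}+N=A,\qquad 1+N=\frac{A(1-\rho)}a,\qquad 1+N+Pa(M-a)=A(1-\rho).
\]
Thus $\Delta_N(f(\rho),a)=t(\rho)$. Now \eqref{eq:up2} gives $MC\ge R+t(\rho)>f(\rho)+t(\rho)=MC$, a contradiction.
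\end{proof}

The condition $C\ge C_L$ was used only to compare $b(M-b)$ with $a(M-a)$. The comparison is needed because the received power can be larger than the entropy of $\bY$ requires. Transforming $\bY$ into a Gaussian vector of the same entropy removes this slack. The Appendix uses this idea to prove the following.

\begin{theorem}
\label{thm:ext}
In the symmetric Gaussian network, $C^{(M)}=R^{(\ell)}$ for all $C\le C_U$.
\end{theorem}

\begin{remark}
For $M=2$ we have $C_L=C_C$, and Theorem~\ref{thm:ext} is contained in \cite[Theorem~5]{SK16}. For $M\ge3$ its range is strictly larger than that of Theorem~\ref{thm:main}, and we know of no earlier proof. For example, $M=3$ and $P=1$ give $C_C\approx0.333$, $C_L\approx0.451$ and $C_U\approx0.886$ bits. Theorem~\ref{thm:ext} does not assert that $R^{(u)}$ is tight between $C_C$ and $C_L$.
\end{remark}

\section{Concluding Remarks}

The matching theorem of \cite{SKS} follows from point-to-point random coding, a change of measure, and Ozarow's argument with a single linear coefficient. One more lemma removes the threshold $C_L$ from the capacity statement. The threshold $C_U$ marks the point where the required noise variance $N$ reaches zero, and our arguments do not determine the capacity beyond it.

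\appendix[Proof of Theorem~\ref{thm:ext}]

We use the triangular map of Rosenblatt \cite{Ro}, which Rioul \cite{Ri} applied to entropy inequalities. Making a variable Gaussian before bounding information by correlation appears in \cite{BV}. The estimate $g'\le1$ below is a case of a gradient bound of Bakry and Ledoux \cite{BL}; we include its proof. Defining the correlation parameter through $h(\bY)$ follows \cite{KLC}.

\begin{lemma}
\label{lem:G}
Let $\bY=\bS+\bZ$ in $\mathbb R^n$, where $\E\|\bS\|^2<\infty$ and $\bZ$ is standard Gaussian and independent of $\bS$. Put $nr=h(\bY)-h(\bZ)$. There is an invertible function $\bG$ of $\bY$ that is standard Gaussian and satisfies
\[
\E\langle\bS,\bG\rangle\ge n(e^r-e^{-r}).
\]
\end{lemma}

\begin{proof}
In this proof, subscripts denote time and $Y^{i-1}=(Y_1,\dots,Y_{i-1})$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

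Condition on $Y^{i-1}$. Then $Z_i$ is still standard normal and independent of $S_i$, so $Y_i$ has the distribution function $F(y)=\E\,\Phi(y-S_i)$. The map $g=\Phi^{-1}\circ F$ is an increasing $C^1$ bijection of $\mathbb R$ with $g'=F'/\varphi(g)>0$. The variable $G_i=g(Y_i)$ is standard normal for every value of $Y^{i-1}$. Consequently $\bG=(G_1,\dots,G_n)$ is standard Gaussian, and it determines $\bY$ recursively.

The function $J=\varphi\circ\Phi^{-1}$ is concave because $J'=-\Phi^{-1}$. Under the same conditioning, Jensen's inequality gives
\[
F'(y)=\E\,J(\Phi(y-S_i))\le J(F(y))=\varphi(g(y)).
\]
So $g'\le1$, and $\Lambda_i=-\log g'(Y_i)$ is nonnegative.

For standard normal $\xi$ and increasing $C^1$ functions $u$ with $\E u(\xi)^2<\infty$, integration by parts gives $\E[\xi u(\xi)]=\E u'(\xi)$. Apply this with $\xi=G_i$ and $u=g^{-1}$, and then with $\xi=Z_i$ and $u=g(S_i+\cdot)$ for fixed $S_i$. Averaging over the conditioning, we obtain
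\[
\E[S_iG_i]=\E[Y_iG_i]-\E[Z_iG_i]=\E\bigl[e^{\Lambda_i}-e^{-\Lambda_i}\bigr].
\]
The formula for $g'$ gives $\E\Lambda_i=h(Y_i|Y^{i-1})-\frac12\log(2\pi e)$, so $\sum_i\E\Lambda_i=nr$. Since $e^x-e^{-x}$ is convex on $[0,\infty)$, Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
By Theorem~\ref{thm:main}, we may assume $C_C<C\le C_U$. Take $\rho$ as in \eqref{eq:opt}. By \eqref{eq:sandwich} and Fano's inequality, it suffices to rule out a code with $r=I(\bX_\M;\bY)/n>f(\rho)$.

For such a code, now define $b$ by $e^{2r}=1+MPb$. Then $b>a$, and $b\le M$ by (F2). With $\bG$ from Lemma~\ref{lem:G}, put
\[
\bU=e^r\bG+\bZ_N.
\]
The derivation of \eqref{eq:basic} did not use the form of $\bU$. The other estimates also remain valid:
\begin{itemize}
\item The first bound in \eqref{eq:two} is an equality, since $\bU$ is Gaussian.
\item Invertibility gives $I(\bX_\M;\bG)=nr$, so $h(e^r\bG|\bX_\M)=\frac n2\log(2\pi e)$. Apply (F3) for each value of $\bX_\M$. Its right-hand side is convex in $h(\bA)$, so averaging gives the second bound in \eqref{eq:two}.
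\item We have $\E\|\bU\|^2=n(1+N+MPb)$, and Lemma~\ref{lem:G} gives $\E\langle\bU,\bS\rangle\ge n(e^{2r}-1)=nMPb$. Hence \eqref{eq:square} and \eqref{eq:third} hold.
\end{itemize}
Therefore $r+\Delta_N(r,b)\le MC$ for all $N\ge0$.

Choose $1+N=Pb(1-\rho)/\rho$, which is at least $1$ by \eqref{eq:thr} and $b>a$. With $A=Pab/\rho$, we have
\[
e^{2r}+N=A,\qquad 1+N=\frac{A(1-\rho)}a,\qquad 1+N+Pb(M-b)=A-Pb^2\le A(1-\rho).
\]
Thus $\Delta_N(r,b)\ge t(\rho)$, and $MC\ge r+t(\rho)>f(\rho)+t(\rho)=MC$, a contradiction.
\end{proof}

\end{document}
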